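# The price of least squares for pure exploration in linear bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully adaptive algorithms for best arm identification in linear bandits pool all rewards into one least-squares estimate and return the arm that it ranks first. Their guarantees lose a factor of the dimension $d$ against an oracle allocation, whereas algorithms that discard samples lose only logarithms. We determine how much of this loss is unavoidable. With $d+2$ arms and error probability $d^{-3}$, every algorithm that returns the least-squares best arm needs $\Omega(d^{1/3})$ times the oracle complexity, whatever its arm selection strategy and stopping rule. If it must certify its answer with least-squares confidence intervals, the factor is $\tilde\Omega(d^{1/2})$. We give matching upper bounds for every arm set, up to logarithms. They come from two procedures that restore the accuracy of least squares after an arbitrary adaptive experiment by adding pulls.

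## 1 Introduction

In the *multi-armed bandit* problem, an agent repeatedly pulls one of $K$ arms and observes a noisy reward. In *best arm identification*, it must find the arm with the highest mean using few pulls. The *linear bandit* adds the assumption that each mean is the inner product of a known feature in $\mathbb R^d$ with an unknown parameter.

Soare et al. (2014) introduced the benchmark for this problem. An oracle that knows the parameter can fix its pulls in advance and confirm the best arm by least squares. It needs about $H\log(K/\delta)$ pulls, where $H$ is an explicit complexity and $\delta$ is the error probability. Without the oracle, the allocation has to adapt, and the confidence bound for fixed designs no longer applies. Soare et al. therefore worked in phases and discarded the old samples at each phase. Fiez et al. (2019) showed that this approach attains $H$ up to logarithms, and that order $H\log(1/\delta)$ pulls are necessary.

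Xu, Honda and Sugiyama (2018) observed that discarding is costly in practice. Their algorithm LinGapE adapts at every round and keeps all samples. It relies on the confidence bound of Abbasi-Yadkori et al. (2011), which can be wider than the static bound by a factor $\sqrt d$. Accordingly, their sample complexity has a term with an extra factor $d$, or a term quadratic in the problem complexity. They left a sharper analysis open. Later fully adaptive algorithms are optimal as $\delta\to0$ (Degenne et al., 2020; Jedra and Proutiere, 2020), but their stopping thresholds also grow with $d$.

For some arm selection strategies the wider bound is known to be necessary (Khamaru et al., 2021; Lattimore, 2023). These results do not settle the matter, because in pure exploration the agent chooses its own strategy. It could try to keep least squares reliable by stabilizing the design (Lai and Wei, 1982) or by limiting the information it uses (Russo and Zou, 2016; Neel and Roth, 2018). Other polynomial lower bounds concern non-adaptive designs on very large arm sets (Katz-Samuels et al., 2020; Maiti et al., 2026). To our knowledge, it was open whether *some* strategy can keep all samples in one least-squares estimate and still match the oracle.

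Our contribution is to show that none can, and to find the exact exponent of the loss. The table gives the worst-case ratio of the number of pulls to the oracle complexity.

| Requirement on the algorithm | Ratio |
|---|---|
| None | polylogarithmic (Fiez et al., 2019) |
| Returns the least-squares best arm | $\tilde\Theta(d^{1/3})$ |
| Certifies it with least-squares intervals | $\tilde\Theta(d^{1/2})$ |

We also find the trade-off between samples and interval width. After any adaptive experiment with $n$ pulls, a batch of $\tilde O(\kappa n)$ further pulls reduces the factor $\sqrt d$ in the confidence bound to $\tilde O(1+\sqrt d/\kappa)$. This rate is optimal.

## 2 Problem formulation

There are $K$ distinct arms $x_1,\dots,x_K$ of norm at most one that span $\mathbb R^d$, where $d\ge2$. At round $t$ the agent pulls arm $a_t$ and observes
$$r_t=x_{a_t}^\top\theta+\varepsilon_t .$$
We assume that $\|\theta\|_2\le1$ and that the best arm $a^*$ is unique. The noise is conditionally $1$-sub-Gaussian. Our lower bounds use independent $\mathcal N(0,1)$ noise.

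Let $\Delta_i=(x_{a^*}-x_i)^\top\theta$ and $\Delta_{\min}=\min_{i\ne a^*}\Delta_i$, and write $\|x\|_A^2=x^\top Ax$. The oracle complexity is
$$H=\inf_p\max_{i\ne a^*}\frac{\|x_{a^*}-x_i\|^2_{A(p)^{-1}}}{\Delta_i^2},\qquad A(p)=\sum_kp_kx_kx_k^\top,$$
where $p$ ranges over positive probability vectors. For a fixed $\lambda\ge0$, the least-squares estimator is
$$\hat\theta_t=A_t^{-1}\sum_{s\le t}x_{a_s}r_s,\qquad A_t=\lambda I+\sum_{s\le t}x_{a_s}x_{a_s}^\top .$$
Our lower bounds allow any $\lambda$, and our upper bounds use $\lambda=0$.

An algorithm may be randomized and may be tailored to the arm set. It stops at a time $\tau$ and returns an arm $\hat a$. Fix $\delta\in(0,1/2]$.

- The algorithm is *$\delta$-correct* if $\mathbb P_\theta[\tau<\infty,\ \hat a\ne a^*]\le\delta$ for every $\theta$.
- It is a *least-squares algorithm* if $\hat a\in\arg\max_kx_k^\top\hat\theta_\tau$.
- Its *overhead* on a set $\Theta$ is the infimum of the numbers $\kappa$ such that $\mathbb P_\theta[\tau\le\kappa(H+K)]\ge1/2$ for all $\theta\in\Theta$.

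The term $K$ allows one initial pull of each arm. All constants in $O(\cdot)$ are universal.

## 3 Confidence Bounds

We use two standard bounds. Both hold for any arm selection strategy and any bounded block of rounds. The first follows from the exponential supermartingale in Azuma's inequality and a union bound.

**Proposition 1.** Let $v>0$ and a finite set $\mathcal G$ of real functions on $[K]$ be fixed before the block. With probability at least $1-\eta$, every $\phi\in\mathcal G$ whose *energy* $\sum_t\phi(a_t)^2$ is at most $v$ satisfies
$$\Big|\sum_t\phi(a_t)\varepsilon_t\Big|\le\sqrt{2v\log(2|\mathcal G|/\eta)} .$$

**Proposition 2** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $B_0\succ0$ be fixed. Let $S=\sum_tx_{a_t}\varepsilon_t$ and $V=\sum_tx_{a_t}x_{a_t}^\top$. With probability at least $1-\eta$,
$$\|S\|^2_{(B_0+V)^{-1}}\le\log\det(I+B_0^{-1}V)+2\log(1/\eta).$$

LinGapE is justified by two facts about a multiplier $C_t$. First, its intervals are valid:
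$$|(x_i-x_j)^\top(\hat\theta_\tau-\theta)|\le C_\tau\|x_i-x_j\|_{A_\tau^{-1}}\quad\text{for all }i,j.\tag{1}$$
Second, they separate the returned arm from the others:
$$(x_{\hat a}-x_j)^\top\hat\theta_\tau\ge C_\tau\|x_{\hat a}-x_j\|_{A_\tau^{-1}}\quad\text{for all }j.\tag{2}$$

We call an algorithm *certifying* if, for every $\theta$, with probability at least $1-\delta$ it stops and satisfies (1) and (2). Such an algorithm is $\delta$-correct. The multiplier may be any deterministic, positive, nondecreasing sequence with $C_{t^2}\le2C_t$. This includes the static order $\sqrt{\log(Kt/\delta)}$ and the adaptive order $\sqrt{d\log(t/\delta)}$.

## 4 Arm Selection Strategies

This section explains informally why no efficient strategy is harmless to least squares. The proofs do not rely on it.

Many bandit algorithms bias their sample means downward (Bowden and Trippa, 2017; Nie et al., 2018; Shin et al., 2019). We claim that efficiency forces this bias. Consider $d$ coordinate arms and a baseline arm of mean zero. After rescaling, let the gaps be independent, each equal to $1$ plus an exponential variable of mean $R$. Then $H\approx d/R$.

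An algorithm with overhead $\kappa$ can afford $\kappa/R$ units of sampling for a typical arm. An arm with gap near $1$ needs about one unit. If $R$ is a large constant times $\kappa$, the algorithm must therefore treat the arms unequally.

By Tweedie's formula (see Efron, 2011), an arm sampled for $\nu$ units has its gap overestimated by about $1/(R\nu)$. Arms near the lower edge of the prior have the opposite error. Equal sampling makes these two effects cancel. Here the arms at the edge receive more pulls, so a net bias of order $1/\kappa$ per arm remains.

The sum of the coordinates thus has bias $d/\kappa$, while its nominal standard error is $\sqrt d$. This gives the ratio $\sqrt d/\kappa$. The oracle can resolve this sum to accuracy $\sqrt{d\kappa}$ within its budget. The bias exceeds that accuracy when $\kappa\ll d^{1/3}$, and it can then reverse the ranking of the top two arms.

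## 5 Repair Algorithms

Suppose that an arbitrary algorithm has stopped after a possibly random number $n$ of pulls, having pulled every arm. Let $T_k$ be its pull counts, and define
$$V=\sum_kT_kx_kx_k^\top,\qquad \Lambda=\log(n/\delta).$$
Let $\mathcal Y$ consist of the nonzero vectors among the arms and their differences.

We add a batch that dilutes the first experiment in the directions that matter. The batch must also have a short description, because a batch that depends on the data in too many ways creates new bias. We build it by multiplicative updates, as in online set cover (Alon et al., 2009). The use of description length follows Dwork et al. (2015).

By the theorem of Kiefer and Wolfowitz (1960), there is a probability vector $\pi$ with $\max_k\|x_k\|^2_{A(\pi)^{-1}}=d$. For $\kappa\in[1,d]$, both procedures start from the weights $W_k=\kappa n(\pi_k+1/K)$ and only increase them. Put
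$$B=\sum_k\lceil W_k\rceil x_kx_k^\top,\qquad \ell=\frac d{\kappa n},$$
and let $B_0$ be the initial value of $B$. At all times,
$$\|x_k\|^2_{B^{-1}}\le\|x_k\|^2_{B_0^{-1}}\le\ell.\tag{3}$$
In both theorems below, $\hat\theta$ and $A$ are the ordinary least-squares estimator and the design matrix of all pulls, old and new.

### 5.1 Repair of the Confidence Bound

> **Algorithm 1** (parameter $\kappa$)
>
> 1. For $y\in\mathcal Y$ and the current $B$, define $f_y(k)=x_k^\top B^{-1}y/\|y\|_{B^{-1}}$ and $s_y(k)=\min\{1,\kappa f_y(k)^2/\ell\}$.
> 2. While some $y\in\mathcal Y$ has $\sum_kT_ks_y(k)>1/(2\ell)$, take the first such $y$ and set $W_k\leftarrow W_k(1+s_y(k))$ for all $k$.
> 3. Pull each arm $k$ another $\lceil W_k\rceil$ times.

This procedure uses only the counts. It needs neither the rewards nor the rule that produced them.

**Theorem 1.** Algorithm 1 makes $O(\kappa n\log K)$ pulls. With probability at least $1-\delta$, every $y\in\mathcal Y$ satisfies
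$$|y^\top(\hat\theta-\theta)|\le O\Big(\sqrt\Lambda+\log^{3/2}K+\frac{\sqrt d\log K}{\kappa}\Big)\|y\|_{A^{-1}}.$$

### 5.2 Repair of the Accuracy

To rank the arms correctly, it is enough to reach the accuracy that $V$ would have given as a fixed design. This is cheaper than the guarantee of Theorem 1.

Set $\kappa=d^{1/3}$, $L=\lfloor\log_2d\rfloor+2$ and $\zeta=c_0\Lambda$, where $c_0$ is a large universal constant. For $y\in\mathcal Y$, let $\tilde y$ be $y$ multiplied by the power of two for which $1/2<\|\tilde y\|_{V^{-1}}\le1$. For the current $B$, define
$$u_y=\arg\max_u\Big\{\tilde y^\top u-\frac{\|u\|_B^2}{2\kappa}\ :\ |x_k^\top u|\le\sqrt\ell\ \text{ for all }k\Big\}.\tag{4}$$

> **Algorithm 2**
>
> 1. Call the first experiment block $0$. Repeat its pulls $L$ times, as blocks $1,\dots,L$. Let $D_j$ be the sum of $x_{a_t}r_t$ over block $j$ minus the same sum over block $j-1$.
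> 2. Write $A=(L+1)V+B$. Repeatedly make the first applicable step below, breaking ties in a fixed order.
>    - *Multiplicative step.* If $\|u_y\|_V>1$ for some $y$, set $W_k\leftarrow W_k(1+(x_k^\top u_y)^2/\ell)$ for all $k$.
>    - *Additive step with label $j$*, smallest $j$ first. If $|x_k^\top A^{-1}D_j|>2\zeta\sqrt\ell$ for some $k$, add $\lceil1/\ell\rceil$ to this $W_k$.
>
>    Stop when no step applies, or after $\lceil d/\kappa\rceil$ additive steps.
> 3. Pull each arm $k$ another $\lceil W_k\rceil$ times.

**Theorem 2.** Algorithm 2 makes $O(d^{1/3}n\log K)$ pulls. With probability at least $1-\delta$, every $y\in\mathcal Y$ satisfies
$$|y^\top(\hat\theta-\theta)|\le O(\Lambda^3)\,\|y\|_{V^{-1}}.$$

Both theorems are proved in Appendix A.

## 6 Sample Complexity

### 6.1 Lower and Upper Bounds

Let $m=d-1$, and let $e_0,\dots,e_m$ be the standard basis. For $\omega\in\{0,1\}$, define the arm set
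$$\mathcal X_\omega=\{0,e_0,\dots,e_m,z\},\qquad z=d^{-10}(e_1+\dots+e_m-\omega e_0).$$
Like the example of Soare et al. (2014), it has coordinate arms and two nearly identical arms. Overheads in the next theorem are taken on
$$\Theta=\{\theta:\ \|\theta\|_2\le1,\ \Delta_{\min}\ge d^{-20}(1+\lambda)^{-1/2}\}.$$

**Theorem 3.** Let $c=10^{-6}$. The following hold for all sufficiently large $d$, all $\lambda\ge0$ and all $\delta\le d^{-3}$.

**(a)** On $\mathcal X_1$, every $\delta$-correct least-squares algorithm has overhead at least $c\,d^{1/3}$.

**(b)** On $\mathcal X_0$, every certifying algorithm has overhead at least $c\sqrt d/\log d$.

**(c)** On $\mathcal X_0$, take any $\delta$-correct algorithm with overhead less than $\kappa$, where $1\le\kappa\le c\sqrt d/\log d$. For some $\theta\in\Theta$,
$$\mathbb P_\theta\Big[|z^\top(\hat\theta_\tau-\theta)|\ge\frac{c\sqrt d}{\kappa}\|z\|_{A_\tau^{-1}}\Big]\ge\frac13 .$$

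**Theorem 4.** For every arm set and every $\delta\le 1/2$, the following algorithms exist. The bounds on $\tau$ hold with probability at least $1-\delta$, and $\tilde O$ hides powers of $\log(2K/(\delta\Delta_{\min}))$.

**(a)** A $\delta$-correct least-squares algorithm with $\tau=\tilde O(d^{1/3}(H+K))$.

**(b)** A certifying algorithm with $\tau=\tilde O(\sqrt d\,(H+K))$ and $C_t=O(\sqrt{\log(t/\delta)}+\log^{3/2}K)$.

The proofs are in Appendices B and C.

### 6.2 Discussion on Problem Complexity

Theorem 3(a) assumes nothing about confidence bounds. It applies to LinGapE with either of its selection rules and with any threshold that keeps it correct. It also applies to every other algorithm that returns the empirical best arm, including asymptotically optimal ones. No sharper evaluation of the determinant in Proposition 2 can bring these algorithms within logarithmic factors of the oracle at $\delta=d^{-3}$.

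The loss comes from combining adaptivity with pooling. On the same instances, least squares under the oracle's fixed design is optimal up to logarithms, and so is adaptive elimination with discarding. Reaching that rate adaptively therefore requires a different final estimator, such as one that discards or debiases.

Theorem 3(c) shows that the rate $\sqrt d/\kappa$ in Theorem 1 is optimal up to logarithms. A polynomially better repair, applied after elimination, would contradict it.

## 7 Conclusions

We determined the price of keeping all samples in one least-squares estimate. It is $\tilde\Theta(d^{1/3})$ for returning the best arm and $\tilde\Theta(d^{1/2})$ for certifying it.

These results concern orders of growth. We have not optimized the constants or run experiments, and our algorithms are not meant to compete with elimination when any estimator is allowed. Our upper bounds hold at the stopping time, and we leave open the cost of intervals that are valid at every round. We also leave open the price at constant $\delta$, since our lower bounds use $\delta\le d^{-3}$.

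## A Proofs of Theorems 1 and 2

Fix an integer $n\ge K$. It suffices to bound by $\delta/n^2$ the probability that the first experiment stops at $n$ and the conclusion fails, and then to sum over $n$. We may therefore treat $n$, $\ell$ and $B_0$ as deterministic.

We apply Propositions 1 and 2 at most $n^{O(1)}$ times, with $\log(1/\eta)=O(\Lambda)$, and assume that all their events hold. Since $\log\det(I+B_0^{-1}V)\le\operatorname{tr}(B_0^{-1}V)\le n\ell$, the noise sum $S$ of any block with design matrix $V$ satisfies
$$\|S\|^2_{(B_0+V)^{-1}}\le d/\kappa+O(\Lambda).\tag{5}$$

In both algorithms, the last batch and the final matrix $A$ are fixed before that batch is pulled. By Proposition 1, its noise contributes $O(\sqrt\Lambda)\|y\|_{A^{-1}}$ to $y^\top(\hat\theta-\theta)$. As $A\succeq V$, this is within both claimed bounds. It remains to control the earlier noise.

Consider an update $W_k\leftarrow W_k(1+s_k)$ with $s\in[0,1]^K$. Its *gain* is $G=\sum_kT_ks_k$. Call it *admissible* if $G\ge1/(2\ell)$ and $\sum_kW_ks_k\le2\kappa G$.

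**Lemma 1.** Suppose that the weights change only through admissible updates and through additions of total size at most $4n$. Then there are $O((d/\kappa)\log K)$ admissible updates, and $\sum_k\lceil W_k\rceil=O(\kappa n\log K)$.

*Proof.* Let $qn$ be the total gain so far. The total weight is at most $\kappa n(6+2q)$, and each initial weight $W_k^0$ is at least $\kappa n/K$. Since $\log_2(1+s)\ge s$ on $[0,1]$,
$$qn\le\sum_kT_k\log_2(W_k/W_k^0)\le n\log_2\big(K(6+2q)\big).$$
Hence $q=O(\log K)$. The number of updates is at most $2\ell qn=2qd/\kappa$, and rounding adds at most $K\le n$ pulls. ∎

### A.1 Proof of Theorem 1

We have $\sum_k\lceil W_k\rceil f_y(k)^2=1$, so $\sum_kW_ks_y(k)\le\kappa/\ell$. Every update is thus admissible, and Lemma 1 bounds the number of pulls.

The final $B$ is determined by the list of directions used in the updates. Hence every final $f_y$ lies in a deterministic set $\mathcal G$ with
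$$\log|\mathcal G|=O((d/\kappa)\log^2K).$$

Fix $y$. Write $v=B^{-1}y/\|y\|_{B^{-1}}$, $f(k)=x_k^\top v$ and $h=\sqrt{\ell/\kappa}$. Then $\|v\|_B=1$, and $|f|\le\sqrt\ell$ by (3). The termination condition gives
$$\sum_{k:|f(k)|>h}T_k\le\frac1{2\ell},\qquad\sum_kT_k\min\{f(k)^2,h^2\}\le\frac1{2\kappa},\qquad\|v\|_V^2\le\frac12.\tag{6}$$
The last inequality uses $f(k)^2\le\ell s_y(k)$.

*Step 1: a bound on $v^\top S$, where $S$ is the noise sum of the first experiment.* We chain over the magnitudes of $f$, as in Bourgain et al. (1989), using covers of the type studied by Zhang (2002).

Let $h_j=2^{-j}\sqrt\ell$ for $0\le j\le J=\lfloor\log_4\kappa\rfloor$, so that $h\le h_J<2h$. For each $j$, start from $v'=0$. While some $k$ has $|x_k^\top(v-v')|>h_j$, add $\pm(h_j/\ell)B_0^{-1}x_k$ to $v'$, with the sign of $x_k^\top(v-v')$.

By (3), each such move decreases $\|v-v'\|_{B_0}^2$ by more than $4^{-j}$. Its initial value is at most one. The resulting function $\psi_j(k)=x_k^\top v'$ therefore lies in a deterministic set of size at most $(2K+1)^{4^j}$. It satisfies $|f-\psi_j|\le h_j$, and $\psi_0=0$.

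Put $\phi_j=\psi_j\mathbf 1\{|\psi_j|>2h_j\}$. Then $|f-\phi_j|\le3h_j$, and $\phi_j$ vanishes wherever $|f|\le h$. Decompose
$$f=\sum_{j=1}^J(\phi_j-\phi_{j-1})+(f-\phi_J).$$

- The increment $\phi_j-\phi_{j-1}$ is bounded by $9h_j$ and is supported on $\{|f|>h\}$. By (6), its energy is $O(4^{-j})$. It lies in a deterministic set of log-size $O(4^j\log K)$.
- The remainder satisfies $|f-\phi_J|\le6\min\{|f|,h\}$. By (6), its energy is at most $18/\kappa$. It lies in a deterministic set of log-size $\log|\mathcal G|+O(\kappa\log K)$.

Apply Proposition 1 to each set and add the bounds. Since $J=O(\log K)$,
$$|v^\top S|=O(\beta_0),\qquad\beta_0:=\sqrt\Lambda+\log^{3/2}K+\sqrt d\log K/\kappa.\tag{7}$$

*Step 2: passage from $B$ to $A=V+B$.* Let $\xi=A^{-1}S$ and $\beta=\max_{y\in\mathcal Y}|y^\top\xi|/\|y\|_{B^{-1}}$. From $B\xi=S-V\xi$ we obtain
$$\frac{y^\top\xi}{\|y\|_{B^{-1}}}=v^\top S-\sum_kT_kf(k)\,x_k^\top\xi .$$

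By the Cauchy–Schwarz inequality and (6), the terms with $|f(k)|\le h$ contribute at most $\|\xi\|_V/\sqrt{2\kappa}$. This is $O(\beta_0)$ by (5), because $\|\xi\|_V\le\|S\|_{A^{-1}}$.

Since $\mathcal Y$ contains the nonzero arms, (3) gives $|x_k^\top\xi|\le\beta\sqrt\ell$. The terms with $|f(k)|>h$ therefore contribute at most $(2\ell)^{-1}\cdot\sqrt\ell\cdot\beta\sqrt\ell=\beta/2$.

Together with (7), this gives $\beta\le O(\beta_0)+\beta/2$, so $\beta=O(\beta_0)$. Finally, by (6),
$$\|y\|_{B^{-1}}=y^\top v\le\|y\|_{A^{-1}}\|v\|_A\le\sqrt{3/2}\,\|y\|_{A^{-1}}.\qquad∎$$

### A.2 Proof of Theorem 2

*Step 1: the number of pulls.* Write $u=u_y$. The KKT conditions for (4) give $\alpha\in\mathbb R^K$ with
$$\tilde y=\frac{Bu}\kappa+\sum_k\alpha_kx_k,\qquad\alpha_k\,x_k^\top u=|\alpha_k|\sqrt\ell.\tag{8}$$
Taking the inner product with $u$ yields
$$\frac{\|u\|_B^2}\kappa+\sqrt\ell\,\|\alpha\|_1=\tilde y^\top u\le\|u\|_V.\tag{9}$$

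A multiplicative step has gain $G=\|u\|_V^2/\ell>1/\ell$. By (9), it adds weight at most $\|u\|_B^2/\ell\le\kappa G$, so it is admissible. The additive steps add at most $(d/\kappa+1)(\kappa n/d+1)\le4n$ in total. Lemma 1 and $L=O(\log K)$ now bound the number of pulls.

*Step 2: the limit on additive steps is not reached.* Let $S_j$ be the noise sum of block $j$, so that $D_j=S_j-S_{j-1}$. Let $A_{\rm init}=(L+1)V+B_0$.

For the $i$-th additive step, let $j_i$ be its label and let $w_i=A^{-1}x_k/\sqrt\ell$, evaluated just before the step. By the Sherman–Morrison formula and (3), this step decreases $A^{-1}$ by at least $w_iw_i^\top/2$. Multiplicative steps also decrease $A^{-1}$. Hence
$$\sum_iw_iw_i^\top\preceq2A_{\rm init}^{-1}.\tag{10}$$

Let $N_j$ be the number of additive steps with label at least $j$. Each additive step has $|w_i^\top D_{j_i}|>2\zeta$. By (10) and (5),
$$4\zeta^2N_1\le2\sum_{j=1}^L\|D_j\|^2_{A_{\rm init}^{-1}}=O(\Lambda^2d/\kappa).$$
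For large $c_0$, this gives $N_1<d/\kappa$. So the loop ends because no step applies.

*Step 3: the last block does not influence the design.* We show that $N_{j+1}\le N_j/2$ for $1\le j<L$, with high probability.

Condition on blocks $0,\dots,j-1$. A *record* is a list that gives, for each step with label at least $j$, its iteration number, its arm, its label and a sign $\sigma_i$. A record determines a run of the loop, because all other steps can be computed from the conditioned blocks. Inequality (10) holds for every such run. The loop has $O(d\log K)$ iterations, so there are at most $e^{O(\Lambda q)}$ records with $q$ entries.

Fix a record with $q$ entries, of which $q'>q/2$ have label at least $j+1$. Summing over those entries, define
$$Z=\sum_i\sigma_iw_i^\top(S_{j_i}-S_{j_i-1}).$$
This is a linear form in $S_j,\dots,S_L$ with fixed coefficients. By (10), any signed sum of $p$ of the vectors $w_i$ has squared $V$-norm at most $2p$. Each $w_i$ occurs in two coefficients, so $Z$ is sub-Gaussian with variance proxy $4q'$. Consequently,
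$$\mathbb P[Z>2\zeta q']\le e^{-\zeta^2q'/2}\le e^{-\zeta^2q/4}.$$

If $N_{j+1}>N_j/2$, then the true record with the true signs has $Z>2\zeta q'$. This has probability at most $\sum_{q\ge1}e^{O(\Lambda q)-\zeta^2q/4}$, which is within our failure budget for large $c_0$. We conclude that $N_L\le d/2^{L-1}<1$, so $N_L=0$.

Let $A'$ be the result of the loop when the tests with label $L$ are omitted. It is determined before block $L$, and $\|A'^{-1}x_k\|_V^2\le\ell$. By Proposition 1, $|x_k^\top A'^{-1}S_L|\le\zeta\sqrt\ell$ for all $k$.

Since $N_L=0$, we have $A=A'$. Since no additive step applies at the end, it follows that $|x_k^\top A^{-1}S_j|\le(2L+1)\zeta\sqrt\ell$ for all $j$ and $k$. With $\bar S=\sum_{j=0}^LS_j$ and $\xi=A^{-1}\bar S$, we obtain
$$\max_k|x_k^\top\xi|=O(\Lambda^3\sqrt\ell).\tag{11}$$

*Step 4: the error in direction $\tilde y$.* At the end $\|u\|_V\le1$, so $\sqrt\ell\|\alpha\|_1\le1$ by (9). By (8) and (11),
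$$|\tilde y^\top\xi|\le\frac{|u^\top\bar S|+(L+1)|u^\top V\xi|}{\kappa}+O(\Lambda^3).\tag{12}$$

Let $U=\sum_kx_kx_k^\top$. Since $U\preceq V\preceq nU$, each $\tilde y$ has only $O(\log n)$ possible values. The final $B$ is determined by the list of rescaled directions and arms used in the steps. Hence $u$ lies in a deterministic set of log-size $O(\Lambda^2d/\kappa)$. The function $k\mapsto x_k^\top u$ has energy at most $L+1$ over blocks $0,\dots,L$. Proposition 1 gives
$$|u^\top\bar S|=O(\Lambda^{3/2}\sqrt{d/\kappa}).$$
By the Cauchy–Schwarz inequality and (5),
$$(L+1)|u^\top V\xi|\le\sqrt{L+1}\,\|\bar S\|_{A^{-1}}=O(\Lambda^2\sqrt{d/\kappa}).$$
As $\sqrt{d/\kappa}=\kappa$, the right side of (12) is $O(\Lambda^3)$. The claim follows from $\|\tilde y\|_{V^{-1}}>1/2$. ∎

## B Proof of Theorem 3

Throughout, $d$ is large and $o(1)$ refers to $d\to\infty$. Fix a $\delta$-correct algorithm with overhead less than $\kappa$, where $1\le\kappa\le c\sqrt d/\log d$.

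### B.1 The Prior

Let $1\le R\le\sqrt d$ and $\sigma=d^{-10}(1+\lambda)^{-1/2}$. Draw $g_1,\dots,g_m$ independently with density $R^{-1}e^{-(g-1)/R}$ on $[1,\infty)$. Sums without limits run over $i=1,\dots,m$. Set
$$g_0=\Big\lceil\sum g_i+\sqrt{dR}\Big\rceil,\qquad\gamma=g_0-\sum g_i,\qquad\theta=-\sigma(g_0,\dots,g_m).$$
Then $\sqrt{dR}\le\gamma\le2\sqrt{dR}$. If $\omega=0$, the best arm is the zero vector. If $\omega=1$, it is $z$, whose mean is $d^{-10}\sigma\gamma$.

At time $\tau$, let $T_i$ and $\bar r_i$ be the pull count and the average reward of $e_i$. Define
$$n_i=\sigma^2T_i,\qquad\hat g_i=-\bar r_i/\sigma,\qquad D=\operatorname{diag}(T_0,\dots,T_m).$$

We generate the noise sequence of each arm in advance. Let $M_i(\nu)$ be the supremum of $|\hat g_i-g_i|$ over all sample sizes with $n_i\ge\nu$. It does not depend on the algorithm. The maximal inequality for the exponential martingale gives
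$$\mathbb P_\theta[M_i(\nu)>x]\le2e^{-\nu x^2/2}.\tag{13}$$

**Lemma 2.** There is an event $\mathcal E$, of probability at least $0.45$ over the prior and the run, on which the following hold.

1. $\theta\in\Theta$, $\max_{i\ge1}g_i\le4R\log d$ and $\sum g_i\le3Rm$.
2. $\sigma^2\tau\le22\kappa d/R\le d^2$ and $\hat a=a^*$.
3. $n_i\ge g_i^{-2}$ and $|\hat g_i|\le3g_i\sqrt{\log d}$ for $0\le i\le m$. If $\omega=1$, then also $\hat g_0\le g_0+4\gamma$.
4. $D\preceq A_\tau\preceq2D$ and $\|\hat\theta_\tau-\bar r\|_2\le\sigma d^{-3}$.

*Proof.* The two bounds in item 1 hold with probability $1-o(1)$, by a union bound and Chebyshev's inequality. They imply $g_0+\sum g_i\le7d^{3/2}$, and hence $\theta\in\Theta$.

For item 2, give $e_i$ the weight $\sigma^{-2}(g_i^{-2}+1/R)$ for $0\le i\le m$, and let $D'$ be the resulting design matrix. Then
$$\|e_i\|_{D'^{-1}}\le\sigma g_i,\qquad\|z\|_{D'^{-1}}\le d^{-10}\sigma\sqrt{dR}\le|z^\top\theta|.$$
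By the triangle inequality, $\|x_{a^*}-x_k\|_{D'^{-1}}\le\Delta_k$ for all $k$. So $H$ is at most the total weight, and
$$\sigma^2(H+K)\le\sum g_i^{-2}+2d/R.$$
Since $\mathbb E g_i^{-2}\le1/R$, Markov's inequality bounds this by $22d/R$ with probability at least $0.95$. By the assumptions on the algorithm, items 1 and 2 hold together with probability at least $0.475-o(1)$.

For item 3, we change the measure. Let $F$ be an event determined by the run, on which $\tau<\infty$ and $\sum_{t\le\tau}(x_{a_t}^\top(\theta-\theta'))^2\le5$. Under $\mathbb P_{\theta'}$, the squared likelihood ratio is a mean-one martingale times the exponential of this sum. The Cauchy–Schwarz inequality therefore gives
$$\mathbb P_\theta[F]^2\le e^5\,\mathbb P_{\theta'}[F].\tag{14}$$

Fix $\theta$ satisfying item 1. Obtain $\theta'$ by changing the sign of coordinate $i$, which makes $e_i$ the unique best arm. Take
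$$F=\{\sigma^2\tau\le d^2,\ \hat a=a^*(\theta),\ n_i<g_i^{-2}\}.$$
On $F$, pulls of $e_i$ contribute at most $4$ to the sum, and pulls of $z$ contribute less than $1$. By (14), $\mathbb P_\theta[F]\le\sqrt{e^5\delta}$. A union bound over $i$ costs $o(1)$. The bound on $|\hat g_i|$ then follows from (13) with $\nu=g_i^{-2}$ and $x=2g_i\sqrt{\log d}$, again at cost $o(1)$.

If $\omega=1$, also consider the parameter in which $g_0$ is replaced by $g_0-2\gamma>0$. Its best arm is the zero vector. The same argument gives $n_0\ge\gamma^{-2}$ at cost $o(1)$. Then (13) gives $\hat g_0\le g_0+4\gamma$ at cost $2e^{-8}$.

For item 4, let $T_z$ and $S_z$ be the pull count and the reward sum of $z$. On item 2, Kolmogorov's inequality gives $|S_z|\le d^2/\sigma$ at cost $o(1)$. We also have
$$D\succeq\sigma^{-2}d^{-4}I,\quad T_z\le\sigma^{-2}d^2,\quad\|z\|_2^2\le d^{-19},\quad\lambda\le\sigma^{-2}d^{-20},\quad\|\bar r\|_2\le\sigma d^2.$$
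Since $A_\tau=D+\lambda I+T_zzz^\top$, the matrix inequalities follow. Moreover,
$$\hat\theta_\tau-\bar r=A_\tau^{-1}(zS_z-T_zzz^\top\bar r-\lambda\bar r),$$
and its norm is at most $\sigma(d^{-3.5}+d^{-11}+d^{-14})\le\sigma d^{-3}$. ∎

### B.2 The Forced Bias

Let $Q=\sum1/n_i$.

**Lemma 3.** Let $b\ge1$ and suppose that $R=10^5\kappa/b\ge1$. Let $\mathcal E_b$ be the part of $\mathcal E$ on which $n_i\ge b/g_i^2$ for all $i\ge1$. On $\mathcal E_b$, apart from an event of probability at most $0.06$,
$$Q\ge\frac{4000\,d}b\qquad\text{and}\qquad\sum(\hat g_i-g_i)\ge\frac Q{3R}.$$

*Proof.* Our assumption on $\kappa$ gives $bR^2\log^2d\le d$. In particular, $R\le\sqrt d$. The first claim follows from
$$Q\ge\frac{m^2}{\sum n_i}\ge\frac{m^2R}{22\kappa d}.$$

For the second claim, put
$$s=\frac1{8R\log d},\qquad\chi(g)=\min\{1,\sqrt b\,(g-1)\}.$$
Write $\chi_i=\chi(g_i)$ and $\chi_i'=\chi'(g_i)$. Call $i$ an *edge arm* if $g_i<1+b^{-1/2}$. Let $F$ be the event that $\sigma^2\tau\le d^2$ and $\sqrt{b/n_i}\le g_i\le4R\log d$ for all $i\ge1$. It contains $\mathcal E_b$. On $F$, every edge arm has $n_i\ge b/4$. Define
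$$Z=s\sum\Big(\frac{\chi_i}{2Rn_i}-\chi_i(\hat g_i-g_i)-\frac{2\chi_i'}{n_i}\Big).$$
We first show that
$$\mathbb P[F,\ Z\ge4\log d]=o(1).\tag{15}$$

*A simplified model.* For an integer $j$, let $\mathbb P^j$ be the model in which $g_0$ is fixed at $j$ and arm $z$ has mean zero. Here $g=(g_1,\dots,g_m)$ and the stopped history have a joint density proportional to
$$\exp\sum\Big(-\frac{g_i}R+n_ig_i\hat g_i-\frac{n_ig_i^2}2\Big),\qquad g\in[1,\infty)^m.\tag{16}$$
The reference measure is Lebesgue measure times a law of histories that does not depend on $g$.

Fix a history. The section of $F$ is a product of intervals. On it, apply the map
$$g_i\mapsto g_i-s\chi(g_i)/n_i .$$

This map is injective. Indeed, each derivative $1-s\chi_i'/n_i$ is at least $1-4s/\sqrt b\ge1/2$.

Its image lies in $[1,\infty)^m$. For an edge arm, the image minus one is $(g_i-1)(1-s\sqrt b/n_i)\ge0$. For any other arm, $s/n_i\le sg_i^2/b\le g_i-1$. The last inequality holds at $g_i=1+b^{-1/2}$ and at $g_i=4R\log d$, and hence between them by convexity.

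The map changes the exponent in (16) by
$$\sum\Big(\frac{s\chi_i}{Rn_i}-s\chi_i(\hat g_i-g_i)-\frac{s^2\chi_i^2}{2n_i}\Big),$$
and its log-Jacobian is at least $-2s\sum\chi_i'/n_i$. Since $s\le1/R$, these two quantities add up to at least $Z$. Change variables for each history and then integrate over histories. This gives $\mathbb E^j[\mathbf 1_Fe^Z]\le1$, and so
$$\mathbb P^j[F,\ Z\ge4\log d]\le d^{-4}.$$

*Return to the true model.* When all $g_i\le4R\log d$ for $i\ge1$, the number $g_0$ is an integer in $[1,d^2]$, and $|z^\top\theta|\le\sigma d^{-8}$. Summing over the values of $g_0$ bounds the probability in (15) by $d^{-2}$ if $z$ has mean zero. Restoring its mean changes the law of the first $d^2/\sigma^2$ rounds by at most $d^{-14}$ in relative entropy. Pinsker's inequality now gives (15).

*The edge arms.* On $F\cap\{Z<4\log d\}$, rearranging the definition of $Z$ gives
$$\sum(\hat g_i-g_i)\ge\frac Q{2R}-32R\log^2d-Y,\qquad Y=\sum_{i\text{ edge}}\Big(\frac{10}{\sqrt b}+M_i(b/4)\Big).$$
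Here an edge arm costs at most $2/(Rb)$ in the first term of $Z$ and $8/\sqrt b$ in the third. Replacing its weight $\chi_i$ by one in the second term costs at most $M_i(b/4)$.

An arm is an edge arm with probability at most $1/(R\sqrt b)$, independently of its noise. By (13), $\mathbb E M_i(b/4)\le6/\sqrt b$. Thus $\mathbb EY\le16d/(Rb)$, and $Y\le320d/(Rb)$ with probability at least $0.95$. Also, $32R\log^2d\le32d/(Rb)$. By the first claim, each of these two losses is at most $Q/(12R)$. ∎

### B.3 The Three Lower Bounds

**Part (a).** Suppose that the overhead is less than $\kappa=cd^{1/3}$. Take $b=1$, so that $R=d^{1/3}/10$ and $\mathcal E_b=\mathcal E$. By Lemmas 2 and 3, with probability at least $0.39$ the algorithm returns $z$ and
$$\frac{d^{10}}\sigma z^\top\hat\theta_\tau\le\hat g_0-\sum\hat g_i+1\le5\gamma+1-\frac Q{3R}\le11\sqrt{dR}-\frac dR<0.$$
The zero arm then has a larger least-squares value than the returned arm. This is a contradiction.

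For the remaining parts, let $\omega=0$. On the event of Lemma 3, item 4 of Lemma 2 gives
$$\frac{d^{10}}\sigma|z^\top(\hat\theta_\tau-\theta)|\ge\frac Q{3R}-1\ge\frac Q{4R},\qquad\frac{d^{10}}\sigma\|z\|_{A_\tau^{-1}}\le\sqrt Q.$$
Therefore
$$\frac{|z^\top(\hat\theta_\tau-\theta)|}{\|z\|_{A_\tau^{-1}}}\ge\frac{\sqrt Q}{4R}\ge10^{-5}\frac{\sqrt{bd}}\kappa.\tag{17}$$

**Part (c).** Take $b=1$. With probability at least $0.39$, we have $\theta\in\Theta$ and (17) holds. Averaging over the prior gives the claim.

**Part (b).** Suppose that a certifying algorithm has overhead less than $\kappa=c\sqrt d/\log d$. Put
$$t_0=\lceil\sigma^{-2}d^{-4}\rceil,\qquad\beta=C_{t_0},\qquad b=\max\Big\{1,\frac{\beta^2}{32\log d}\Big\}.$$
On $\mathcal E$, for any choice of $R$, we have $t_0\le\tau\le t_0^2$. Hence $\beta\le C_\tau\le2\beta$. If (2) also holds, comparing the zero arm with $e_i$ gives
$$4\sigma g_i\sqrt{\log d}\ge-e_i^\top\hat\theta_\tau\ge\beta\|e_i\|_{A_\tau^{-1}}\ge\frac{\beta\sigma}{\sqrt{2n_i}}.$$
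Together with item 3 of Lemma 2, this shows that $\mathcal E$ and (2) imply $n_i\ge b/g_i^2$ for all $i\ge 1$.

First use the prior with $R=1$. By Jensen's inequality and Lemma 2, with positive probability
$$\frac{bm}9\le b\sum g_i^{-2}\le\sum n_i\le22\kappa d.$$
So $b\le200\kappa$.

We may therefore apply Lemma 3 with $R=10^5\kappa/b\ge1$. With probability at least $0.39-\delta$, both (1) and (17) hold. Since $z$ is the difference of two arms, they give
$$10\sqrt b\,\log d\le C_\tau\le2\sqrt{32\,b\log d}.$$
This is false for large $d$. ∎

## C Proof of Theorem 4

We first find a good design by phased elimination, following Soare et al. (2014) and Fiez et al. (2019). Initially all arms are active. In phase $r=1,2,\dots$, set $\beta_r=\sqrt{2\log(4K^2r^2/\delta)}$ and do the following.

1. Choose positive integer counts of least total size whose design matrix $V_r$ satisfies $\|x_i-x_j\|_{V_r^{-1}}\le2^{-r}/\beta_r$ for all active $i,j$.
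2. Make these pulls and compute the least-squares estimate from this phase alone.
3. Remove every arm whose estimate is more than $2\cdot2^{-r}$ below that of an active arm.

Stop when one arm remains.

With probability at least $1-\delta/2$, in every phase $r$ all differences of active arms are estimated within $2^{-r}$. Assume this event. Then $a^*$ is never removed. An arm removed in phase $r$ has $\Delta_i>2^{-r}$, and an arm that survives it has $\Delta_i\le3\cdot2^{-r}$. Hence there are at most $\log_2(6/\Delta_{\min})$ phases, and $V'=\sum_rV_r$ satisfies
$$\|x_{a^*}-x_i\|_{V'^{-1}}\le\Delta_i\quad\text{for all }i.$$

Every arm active in phase $r$ has gap at most $6\cdot2^{-r}$. By the triangle inequality, a rescaled and rounded oracle allocation is feasible in step 1. So the phase uses $O(\beta_r^2H)+K$ pulls. The total is $n'=\tilde O(H+K)$. The Kiefer–Wolfowitz theorem gives $H\le4d/\Delta_{\min}^2$, so $\log n'$ is absorbed in $\tilde O$.

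Next, repeat these pulls until the design matrix is $V=qV'$, where $q=\lceil c_1\log^6(n'/\delta)\rceil$ and $c_1$ is a large universal constant. Regard all $n=qn'$ pulls as the first experiment of Section 5. Then
$$\|x_{a^*}-x_i\|_{V^{-1}}\le\Delta_i/\sqrt q.\tag{18}$$

For (a), run Algorithm 2 with error probability $\delta/2$ and return the least-squares best arm. By Theorem 2 and (18), the estimate of each $\Delta_i$ has error at most $O(\log^3(qn'/\delta))\Delta_i/\sqrt q$. For large $c_1$ this is less than $\Delta_i$, so the algorithm returns $a^*$. It uses $O(d^{1/3}qn'\log K)$ pulls.

For (b), instead run Algorithm 1 with $\kappa=\sqrt d$ and return the least-squares best arm. Theorem 1, with error probability $\delta/2$, gives (1) for $C_t=c_2(\sqrt{\log(t/\delta)}+\log^{3/2}K)$ and a universal constant $c_2$. The total number of pulls is $\tau=O(\sqrt d\,qn'\log K)$. Hence $2C_\tau<\sqrt q$ for large $c_1$. By (18) and $A_\tau\succeq V$, every $i\ne a^*$ satisfies
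$$\Delta_i>2C_\tau\|x_{a^*}-x_i\|_{A_\tau^{-1}}.$$
Together with (1), this gives $\hat a=a^*$ and (2). ∎
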